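# Distributed Distributionally Robust Optimization with Malicious Workers: The Optimal Error for Every Uncertainty Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) gives more weight to workers with high loss, and a malicious worker can report any loss it likes. This raises three questions: 1) how accurately can a non-convex DRO problem be solved under attack; 2) is it enough to keep the attackers' weights small; 3) which uncertainty set should be used? We determine the optimal stationarity error, up to universal constants, for every convex uncertainty set and every family of corruptible workers. A **S**creened **P**rox-**LI**near me**T**hod (SPLIT) attains it in $O(\varepsilon^{-2})$ rounds. Small weights turn out not to be enough, because a false loss also moves weight *between honest workers*. For a malicious fraction $\beta$ and bounded losses, the error scales as $\beta$ for CVaR, $\beta^{1/2}$ for two-group DRO, $\beta^{1/4}$ for a $\chi^2$ ball and $\log^{-1/2}(1/\beta)$ for a KL ball. With unbounded losses, one worker of arbitrarily small weight can force an error of the order of the full data heterogeneity. Finally, every symmetric uncertainty set has a submodular enlargement with the smallest possible error. With unbounded losses, every enlargement that is equally resistant is at least as conservative, up to a constant.

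## 1 Introduction

Models are increasingly trained on devices that keep their own data and that the operator does not control. Consider a master and $N$ workers, where worker $j$ has a possibly non-convex loss $f_j:\mathbb R^d\to\mathbb R$. Minimizing the average loss can serve some workers poorly when their data differ. Distributed DRO instead solves

$$
\min_{w}\ \Phi(w),\qquad \Phi(w):=\max_{p\in\mathcal P}\sum\nolimits_j p_jf_j(w), \tag{1}
$$

where the uncertainty set $\mathcal P$ is a nonempty compact convex set of probability vectors. Agnostic federated learning [3] introduced this objective in the federated setting, and DRFA [4] reduced its communication cost.

Problem (1) rewards a worker for exaggerating its loss [5, 6]. Jiao, Yang and Song [1, 2] confine $p$ to a constrained $D$-norm ($CD$-norm) set around a prior. Their experiments show resistance to a worker that inflates its loss, which they attribute to the small weight that this worker can receive. Their convergence theorem concerns honest workers. Three questions are left. First, what is the smallest error that any algorithm can guarantee under attack? Second, is this error governed by the attackers' weight? Third, how should $\mathcal P$ be chosen when both heterogeneity and attacks matter?

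We answer these questions through one geometric notion, the *weight inversion*. Without an attack, worst-case weights respond monotonically to losses. An attacker can reverse this response among the honest workers, so that weight flows toward those whose losses have fallen. The optimal error is determined by the attackers' weight together with the inversions that they can cause.

**Contributions.** Let $L$ be the smoothness constant. Let $\zeta$ and $D$ bound the differences between the workers' gradients and losses, and let $m$ be the largest weight that the attackers can receive.

**1.** We characterize the optimal error for every $\mathcal P$ (Theorem 1). The upper bound allows non-convex losses, late workers and attackers that change between rounds. The lower bound holds for all randomized algorithms. Theorem 2 gives the analogue under mean-square heterogeneity and contains the known optimal rate for averages.

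**2.** The error always lies between the orders $\zeta m$ and $\min\{\zeta,\sqrt{LDm}\}$. Submodular base polytopes attain the lower end. Two-group DRO, $\chi^2$ balls, KL balls and some $CD$-norm sets attain the upper end (Theorem 3). A small change to the $CD$-norm budget removes its weakness.

**3.** Enlarging an uncertainty set can make it safer. For symmetric sets and unbounded losses, we identify the least conservative safe enlargement up to a constant (Theorem 4). For the $\chi^2$ ball, its price is a factor $\Theta(\sqrt{\log N})$ in the objective.

## 2 Preliminaries

### 2.1 Distributionally Robust Optimization

For $S\subseteq[N]$, let $p(S)=\sum_{j\in S}p_j$, and let $p_S$ be the restriction of $p$ to $S$. Define

$$
\sigma(\ell)=\sigma_{\mathcal P}(\ell)=\max_{p\in\mathcal P}\langle p,\ell\rangle,\qquad m(S)=\max_{p\in\mathcal P}p(S).
$$

The set of maximizers for $\ell$ is $\partial\sigma(\ell)$. It is unchanged when $\ell$ is multiplied by a positive number or shifted by a constant vector. Unmarked norms are Euclidean. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

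Given a prior $q$, radii $0<\tilde p_j\le q_j$ and a budget $\Gamma$, the $CD$-norm set of [1] is

$$
\Big\{p:\ |p_j-q_j|\le\tilde p_j\ \ \forall j,\quad \sum\nolimits_j|p_j-q_j|/\tilde p_j\le\Gamma,\quad p([N])=1\Big\}. \tag{2}
$$

A *base polytope* is a set $\{p: p(S)\le F(S)\ \forall S,\ p([N])=1\}$, where $F$ is nondecreasing and submodular, $F(\emptyset)=0$ and $F([N])=1$. Write $F(j\mid S)=F(S\cup\{j\})-F(S)$. Edmonds' greedy theorem [15] says that if $\ell$ has distinct entries, the unique maximizer is

$$
p_j=F\big(j\mid\{i:\ell_i>\ell_j\}\big). \tag{3}
$$

Consequently $\sigma(\ell)=\int_0^\infty F(\{j:\ell_j>t\})\,dt$ for $\ell\ge0$, and $m=F$. Optimization over these polytopes is known to be unusually stable under perturbations [16].

### 2.2 Learning with Malicious Workers

Earlier work falls mainly into two groups. 1) Byzantine-robust optimization treats the average loss [7–10]. With $b\le N/4$ attackers and mean-square gradient heterogeneity $\zeta^2$, its optimal gradient error is $\Theta(\zeta\sqrt{b/N})$ [7, 8]. H-nobs [11] combines gradient screening with a fairness-promoting objective. 2) Outlier-robust DRO treats contaminated samples for particular divergences and metrics [12–14]. We know of no earlier tight error bound for (1) with a general uncertainty set.

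Our model is as follows. In round $t$, the master broadcasts $w^t$, and an honest worker reports $(f_j(w^t),\nabla f_j(w^t))$. The reports from an unknown set $B^t\in\mathcal B$ are arbitrary. The known family $\mathcal B$ is closed under taking subsets. The standard example is $\mathcal B_b=\{B:|B|\le b\}$, and other families can express prior knowledge about which workers are trusted. The master need not wait for slow workers: a missing report is set to zero, and its sender is counted in $B^t$.

The target is (1) with the true losses. Appendix E treats a target defined from honest data alone.

## 3 SPLIT

Set $\mu=7L$. Two reports are *$k$-close* if their losses differ by at most $kD$ and their gradients by at most $k\zeta$. Given an accuracy $\varepsilon$, round $t$ has three steps.

**1) Screening.** The master picks a *pivot*: a report such that the workers whose reports are not $1$-close to it form a member of $\mathcal B$. Every report that is not $2$-close to the pivot is replaced by the pivot. Denote the resulting reports by $(\tilde\ell_j,\tilde g_j)$.

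**2) Prox-linear step.** The master solves the convex problem

$$
\tilde u=\arg\min_u\ \max_{p\in\mathcal P}\sum\nolimits_jp_j\big(\tilde\ell_j+\langle\tilde g_j,u\rangle\big)+\frac\mu2\|u\|^2. \tag{4}
$$

**3) Update.** If $\mu\|\tilde u\|\le3\varepsilon/8$, the master returns $w^t$. Otherwise it sets $w^{t+1}=w^t+\tilde u$.

Both ingredients are standard. Eq. (4) is the prox-linear step [18], and the screening resembles distance-based aggregation rules [10, 23]. What is new is the determination of the error and its optimality.

## 4 Weight Inversions

Fix $B\subsetneq[N]$ and let $H=[N]\setminus B$. Take $\ell,\ell'\in[0,1]^N$ with $\ell_H\ne\ell'_H$, and maximizers $p\in\partial\sigma(\ell)$ and $p'\in\partial\sigma(\ell')$. Put

$$
\tau=\|\ell'_H-\ell_H\|_\infty,\qquad a=\frac{\langle p_H-p'_H,\ \ell'_H-\ell_H\rangle}{\tau}. \tag{5}
$$

If $a>0$, we call $(a,\tau)$ a *$B$-inversion*. It records that honest weight $a$ has moved against a change of size $\tau$ in the honest losses. Define

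$$
\boxed{\ \Lambda=\max_{B\in\mathcal B}\Big[\ \zeta\, m(B)+\sup_{B\text{-inversions }(a,\tau)}\min\big\{\zeta a,\ \sqrt{LD\,a\tau}\big\}\Big],\ } \tag{6}
$$

where an empty supremum is zero. The inversions depend only on $\mathcal P$ and $B$.

Since $\langle p-p',\ell-\ell'\rangle\ge0$, every inversion satisfies
$a\tau\le\langle p_B-p'_B,\ell_B-\ell'_B\rangle\le2m(B)$. It also satisfies $a\le2$. Let $m=\max_{B\in\mathcal B}m(B)$. When $\zeta^2\le4LD$, which will be no restriction, it follows that

$$
\zeta m\ \le\ \Lambda\ \lesssim\ \min\{\zeta,\sqrt{LDm}\}. \tag{7}
$$

The *leverage* $\kappa(B)$ is the supremum of $a$ over all $B$-inversions. For $D=\infty$, Eq. (6) becomes

$$
\Lambda=\zeta\max_{B\in\mathcal B}\,[m(B)+\kappa(B)]. \tag{8}
$$

Lemma 3 shows that $\kappa(B)$ is the largest $\ell_1$ change in the honest weights that $B$ can cause by changing only its own losses.

## 5 Convergence Analysis

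**Definition 1** (Stationarity gap). Following [19], let $\hat w$ minimize $\Phi(v)+\frac\mu2\|v-w\|^2$ over $v$, and set $G(w)=\mu\|w-\hat w\|$. The point $w$ is *$\varepsilon$-stationary* if $G(w)\le\varepsilon$. In that case $\hat w$ is within $\varepsilon/\mu$ of $w$ and has a subgradient of norm at most $\varepsilon$.

**Assumption 1** (Smoothness). Each $\nabla f_j$ is $L$-Lipschitz, and $\Phi(w^0)-\inf\Phi\le\Delta$.

**Assumption 2** (Heterogeneity). For all $i,j,w$, we have $\|\nabla f_i(w)-\nabla f_j(w)\|\le\zeta$ and $|f_i(w)-f_j(w)|\le D$. The value $D=\infty$ is allowed.

**Setting 1.** We take $\zeta^2\le4LD$, and no two members of $\mathcal B$ cover $[N]$.

The second condition is the $Q^2$ condition of [22], and for $\mathcal B_b$ it means $b<N/2$. Appendix E shows that the first condition loses no generality and that the second is necessary.

**Definition 2** (Optimal error). The number $\varepsilon^*$ is the infimum of all $\varepsilon$ such that, for every $\Delta$, some algorithm returns an $\varepsilon$-stationary point with probability at least $2/3$, on every admissible instance and under every attack. The algorithm may be randomized, use any finite number of rounds, and send different points to different workers.

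**Theorem 1** (Optimal error and iteration complexity). *Under Assumptions 1–2 and Setting 1, for every $\mathcal P$ and $\mathcal B$,*

$$
\Lambda/100\ \le\ \varepsilon^*\ \le\ 1500\,\Lambda .
$$

*(i) For every positive $\varepsilon\ge1500\Lambda$, SPLIT returns an $\varepsilon$-stationary point within $1+432L\Delta/\varepsilon^2$ rounds.*

*(ii) For $0<\varepsilon\le\Lambda/100$, no algorithm guarantees success probability greater than $1/2$. This holds already for $d=1$, strongly convex losses, $\Delta=\zeta^2/L$ and a fixed set of attackers.*

For $\varepsilon^2$ below a constant multiple of $L\Delta$, the round count is optimal among methods that broadcast one point per round. Indeed, with identical losses, the $\Omega(L\Delta/\varepsilon^2)$ query bound for smooth non-convex minimization [20] applies.

The same principle holds under the mean-square assumption that is usual in Byzantine learning. Let $m_2(B)=\max_{p\in\mathcal P}\|p_B\|$. Define $\kappa_2(B)$ like $\kappa(B)$, but with the Euclidean norm in (5).

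**Theorem 2** (Mean-square heterogeneity). *Replace Assumption 2 by $\frac1N\sum_j\|\nabla f_j(w)-\nabla\bar f(w)\|^2\le\zeta^2$ for all $w$, where $\bar f=\frac1N\sum_jf_j$. Let $\mathcal B=\mathcal B_b$ with $b\le N/4$. Then Theorem 1 holds with*

$$
\Lambda=\zeta\sqrt N\max_{|B|\le b}\,[m_2(B)+\kappa_2(B)],
$$

*using the screening rule of Appendix B in (i), and $\Delta=N\zeta^2/L$ in (ii).*

If $\mathcal P$ contains only the uniform distribution, this is the rate $\zeta\sqrt{b/N}$ of [7, 8]. The proofs are in Appendices A and B.

Our analysis differs from those for averages in two respects. First, the weights in (1) are discontinuous in the losses, so a corrupted subgradient can be wrong by order $\zeta$ even when $\varepsilon^*\ll\zeta$. We therefore bound the displacement of the whole prox-linear step. Second, a nearly correct step can increase the non-smooth function $\Phi$, so we measure progress by its Moreau envelope, as in [19]. The lower bound uses the classical two-point method of robust statistics [21]. Its new part is a construction that turns any inversion into two smooth instances.

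## 6 Comparison of Uncertainty Sets

### 6.1 Standard Sets

**Theorem 3.** *In the setting of Theorem 1, the following hold. In (b) and (c), $\mathcal B=\mathcal B_b$ with $1\le b<N/2$, and $\beta=b/N$.*

*(a) Every base polytope has $\varepsilon^*\asymp\zeta m$, for every $\mathcal B$ and $D$.*

*(b) Let $\mathcal P$ be the convex hull of the uniform distributions on two halves of the workers. Then $m=2\beta$ and $\varepsilon^*\asymp\min\{\zeta,\sqrt{LDm}\}$.*

*(c) Let $\mathcal P=\{p:\frac1N\sum_j\varphi(Np_j)\le\rho\}$ with $\rho>0$. Suppose $\varphi(x)=|x-1|^\theta$ with $\theta>1$, or $\varphi(x)=x\ln x-x+1$. Then $\varepsilon^*\asymp\min\{\zeta,\sqrt{LDm}\}$, where $m\asymp\beta^{1-1/\theta}$ or $m\asymp1/\ln(1/\beta)$, respectively. The constants depend on $\varphi$ and $\rho$.*

*(d) Let $1\le b\le N/9$ and $0<\delta\le1$. There are a $CD$-norm set and a set $B$ of $b$ workers with $m(B)\asymp\delta b/N$ such that $\varepsilon^*\gtrsim\min\{\zeta,\sqrt{LD\,m(B)}\}$ whenever $B\in\mathcal B$. For $\delta=1$, the radii agree up to a factor $1+O(b/N)$.*

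The proof is in Appendix C. Table 1 lists the resulting orders.

**Table 1.** Optimal error against $b=\beta N$ attackers. The last two rows have a fixed radius.

| Uncertainty set | Attackers' weight $m$ | Optimal error $\varepsilon^*$ |
|---|---|---|
| CVaR, $p_j\le1/(\alpha N)$ | $\min\{1,\beta/\alpha\}$ | $\zeta\min\{1,\beta/\alpha\}$ |
| Total variation ball, uniform prior, radius $\rho\le1$ | $\beta+\rho$ | $\zeta(\beta+\rho)$ |
| $CD$-norm, uniform prior, equal radii | $\beta$ | $\zeta\beta$ |
| $CD$-norm set of (d), $\delta=1$ | $\beta$ | $\min\{\zeta,\sqrt{LD\beta}\}$ |
| Two groups | $\beta$ | $\min\{\zeta,\sqrt{LD\beta}\}$ |
| $\chi^2$ ball | $\sqrt\beta$ | $\min\{\zeta,\sqrt{LD}\,\beta^{1/4}\}$ |
| KL ball | $1/\ln(1/\beta)$ | $\min\{\zeta,\sqrt{LD/\ln(1/\beta)}\}$ |

Take $b=1$, $D=\infty$ and $\delta\to0$ in (d). One worker of vanishing weight then forces error of order $\zeta$, the largest order that (7) allows. A bound on the attackers' weight therefore gives no worst-case guarantee by itself.

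The $CD$-norm set is easy to repair. Replace the budget in (2) by $\sum_j|p_j-q_j|\le\Gamma'$, keeping the prior and the individual bounds. The result is the base polytope of

$$
F(S)=q(S)+\min\{\tilde p(S),\ \tilde p([N]\setminus S),\ \Gamma'/2\}.
$$

This function is submodular because its second term is concave in $\tilde p(S)$, and it is nondecreasing because $\tilde p\le q$. Part (a) thus applies for all radii. With equal radii, (2) already has this form.

### 6.2 Trade-off between Robustness and Performance

Let $\mathcal P$ be invariant under permutations of the workers, and write $m_s=m(S)$ for $|S|=s$. Let $\hat m$ be the least concave majorant of $(m_s)_{s=0}^N$. The *envelope* $\mathcal P^\sharp$ is the base polytope of $F(S)=\hat m_{|S|}$. This is the classical Lorentz-norm construction from the theory of risk measures [17]. We show that it is the optimal way to resist attacks.

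**Theorem 4.** *Let $\mathcal P$ be permutation invariant.*

*(i) The envelope contains $\mathcal P$. Against $b<N/2$ attackers it has $\varepsilon^*\asymp\zeta m_b$, for every $D$. Every uncertainty set containing $\mathcal P$ has $\varepsilon^*\gtrsim\zeta m_b$.*

*(ii) Let $\mathcal Q\supseteq\mathcal P$ be any uncertainty set, and let $A\ge6$. Suppose that, for $D=\infty$ and every $b<N/2$, the set $\mathcal Q$ has $\Lambda\le A\zeta m_b$ against $b$ attackers. Then*

$$
\sigma_{\mathcal P^\sharp}(\ell)\le8\lceil\log_2 (4A)\rceil\ \sigma_{\mathcal Q}(\ell)\qquad\text{for all }\ell\ge0 .
$$

*(iii) Let $\mathcal P$ be the $\chi^2$ ball of radius $1$. If $\mathcal Q$ is as in (ii) and $\sigma_{\mathcal Q}\le K\sigma_{\mathcal P}$ on nonnegative vectors, then*

$$
A\ge\tfrac13N^{1/(16K^2)} .
$$

*The envelope achieves $A=6$ with $K=\sqrt{2(1+\ln N)}$.*

The proof is in Appendix D. With $\mathcal Q=\mathcal P$, part (ii) is an approximate converse to Theorem 3(a). A symmetric set whose error is always proportional to the attackers' weight must have, up to a constant, the support function of a base polytope on nonnegative losses. By part (iii), every constant-factor enlargement of the $\chi^2$ ball amplifies some attack by a power of $N$.

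## 7 Conclusion

The optimal error of distributed non-convex DRO under attack is determined by the weight that attackers can receive and the inversions that they can cause among honest workers. SPLIT attains this error for every uncertainty set. Base polytopes keep the second effect no larger than the first, while several popular sets do not.

Our results assume that honest reports are exact. The optimal sample complexity with mini-batch reports remains open. So does the tightness of Theorem 4(iii) for $K\ll\sqrt{\log N}$.

# Appendix

## A Proof of Theorem 1

Fix a round and write $w=w^t$, $B=B^t$, $G=G(w)$, $\ell_j=f_j(w)$ and $g_j=\nabla f_j(w)$. We compare three steps:

- the proximal step $u^*=\hat w-w$;
- the solution $u$ of (4) with the true data $(\ell_j,g_j)$;
- the step $\tilde u$ that SPLIT takes.

The first comparison is a version of a known one [18].

**Lemma 1.** $\|u-u^*\|\le\|u^*\|/2$.

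***Proof of Lemma 1.*** The function $v\mapsto\Phi(w+v)+\frac\mu2\|v\|^2$ is $6L$-strongly convex. The objective of (4) with true data is $7L$-strongly convex. They differ by at most $\frac L2\|v\|^2$. Adding the strong convexity inequalities at their minimizers gives

$$
13\|u-u^*\|^2\le\|u\|^2+\|u^*\|^2 .
$$

Put $e=\|u-u^*\|$ and $s=\|u^*\|$. Then $13e^2\le(s+e)^2+s^2$, which is $(2e-s)(6e+2s)\le0$. ∎

**Lemma 2.** $\mu\|\tilde u-u\|\le\max\{42\Lambda,\ G/8\}$.

***Proof of Lemma 2.*** Any honest report qualifies as a pivot, so a pivot $(c_0,c)$ exists. By Setting 1, it is $1$-close to some honest report. It is therefore $2$-close to the true data of every worker. Hence screening leaves the reports of $H$ unchanged, and all true and screened data are $2$-close to the pivot.

Define the centered linearized losses

$$
y_j=\ell_j-c_0+\langle g_j-c,u\rangle,\qquad \tilde y_j=\tilde\ell_j-c_0+\langle\tilde g_j-c,\tilde u\rangle .
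$$

Centering does not change maximizers. The optimality conditions of (4) thus give $p\in\partial\sigma(y)$ and $\tilde p\in\partial\sigma(\tilde y)$ with

$$
\mu u=-\sum\nolimits_jp_jg_j,\qquad \mu\tilde u=-\sum\nolimits_j\tilde p_j\tilde g_j .
$$

(In this appendix, $\tilde p$ denotes this maximizer.) Let $r=\|\tilde u-u\|$. Both sums are within $2\zeta$ of $c$, so $\mu r\le4\zeta$. This proves the lemma if $G\ge32\zeta$.

Suppose $G<32\zeta$. Lemma 1 gives $\mu\|u\|\le48\zeta$, and so $\mu\|\tilde u\|\le52\zeta$. All entries of $y$ and $\tilde y$ then lie in $[-E,E]$, where

$$
E=2D+104\zeta^2/\mu,\qquad\mu E\le430LD .
$$

Take the inner product of

$$
\mu(\tilde u-u)=\sum\nolimits_jp_j(g_j-c)-\sum\nolimits_j\tilde p_j(\tilde g_j-c)
$$

with $\tilde u-u$. For $j\in H$ we have $\tilde y_j-y_j=\langle g_j-c,\tilde u-u\rangle$. Writing $X=\langle p_H-\tilde p_H,\tilde y_H-y_H\rangle$, we obtain

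$$
\mu r^2=X+\sum_{j\in B}\big\langle p_j(g_j-c)-\tilde p_j(\tilde g_j-c),\ \tilde u-u\big\rangle. \tag{A.1}
$$

The last sum is at most $4\zeta m(B)r$. If $\mu r\le8\zeta m(B)$, we are done. Otherwise $X>\mu r^2/2$.

Rescale $y$ and $\tilde y$ by $x\mapsto(x+E)/(2E)$. Since $\|\tilde y_H-y_H\|_\infty\le2\zeta r$, this gives a $B$-inversion with

$$
a\ge\frac{\mu r}{4\zeta},\qquad a\tau=\frac X{2E}\ge\frac{(\mu r)^2}{1720LD}.
$$

Thus $\mu r\le42\min\{\zeta a,\sqrt{LDa\tau}\}\le42\Lambda$. If $D=\infty$, rescale by any finite bound $E$ on the entries and use only the inequality for $a$. ∎

***Proof of Theorem 1(i).*** Lemmas 1 and 2 give two cases:

- If $G<336\Lambda$, then $\mu\|\tilde u\|\le546\Lambda\le3\varepsilon/8$. The algorithm stops, and $G\le\varepsilon$.
- If $G\ge336\Lambda$, then $\mu\|\tilde u-u^*\|\le5G/8$. Hence $3G/8\le\mu\|\tilde u\|\le13G/8$.

In the second case, stopping also implies $G\le\varepsilon$. A round that does not stop belongs to the second case and has $G>3\varepsilon/13$.

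Let $\Psi(w)=\min_v\{\Phi(v)+\frac\mu2\|v-w\|^2\}$. Using $v=\hat w$ as a candidate for $\Psi(w+\tilde u)$, such a round satisfies

$$
\Psi(w+\tilde u)-\Psi(w)\le\frac\mu2\big(\|\tilde u-u^*\|^2-\|u^*\|^2\big)\le-\frac{39}{64}\cdot\frac{G^2}{14L}\le-\frac{\varepsilon^2}{432L}.
$$

Since $\inf\Phi\le\Psi\le\Phi$, there are at most $432L\Delta/\varepsilon^2$ such rounds. ∎

***Proof of Theorem 1(ii).*** Choose $B\in\mathcal B$ and $\lambda\ge\Lambda/3$ such that either $\lambda=\zeta m(B)$, or $\lambda=\min\{\zeta a,\sqrt{LDa\tau}\}$ for a $B$-inversion. Set $r=\lambda/(3L)$. We build two instances that agree on $H$ and whose objectives are minimized at $0$ and at $r$.

All losses have the form

$$
f_j(w)=\tfrac L4w^2+cw+h_j(w),\qquad|c|\le\zeta/6 .
$$

On $[0,r]$, the function $h_j$ is affine with slope at most $\zeta/6$ in absolute value. Outside this interval, its slope moves to zero at rate $L/4$ and then stays zero. On either side, $h_j$ therefore changes by at most $\zeta^2/(18L)\le2D/9$.

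Every $f_j$ is $L$-smooth and $\frac L4$-strongly convex, so $\Phi$ is $\frac L4$-strongly convex. The gradients differ by at most $\zeta/3$. Also $|f_j'(0)|\le\zeta/3$, so the gap at $w^0=0$ is at most $2\zeta^2/(9L)$. It remains to place the minimizers and check the bound $D$.

*Case 1: $\lambda=\zeta m(B)$.* Let $c=0$. In the first instance, all $h_j$ vanish. In the second, $h_j=0$ on $H$ and $h_j=h$ on $B$, where $h$ has slope $-\zeta/6$ on $[0,r]$ and $h(r)=\zeta^2/(18L)$. Then $0\le h\le\zeta^2/(6L)\le D$. The second objective is $\frac L4w^2+m(B)h(w)$, and its derivative vanishes at $r$.

*Case 2: an inversion with data $\ell,\ell',p,p'$.* Let $M=Lr^2/(2a\tau)$, which is at most $D/18$. In both instances, for $j\in H$ and $w\in[0,r]$, put

$$
h_j(w)=M\ell_j+g_jw,\qquad g_j=M(\ell'_j-\ell_j)/r .
$$

Then $|g_j|\le Lr/(2a)\le\zeta/6$. For $j\in B$, let $h_j$ be the constant $M\ell_j$ in the first instance and $M\ell'_j$ in the second. Losses differ by at most $D/18+4D/9\le D$. Set $c=-\langle p_H,g_H\rangle$.

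In the first instance, $p$ is a maximizer at $w=0$, and it gives the subgradient $c+\langle p_H,g_H\rangle=0$. In the second, $p'$ is a maximizer at $w=r$, and it gives the subgradient

$$
Lr/2-\langle p_H-p'_H,g_H\rangle=Lr/2-Ma\tau/r=0 .
$$

*Indistinguishability.* Let $B$ always report according to the first instance. The output then has the same distribution on both instances. By strong convexity, an $\varepsilon$-stationary point is within $4\varepsilon/L+\varepsilon/\mu<5\varepsilon/L$ of the minimizer. For $\varepsilon\le\Lambda/100$, we have $10\varepsilon/L<r$. The two sets of correct outputs are disjoint, so one of them has probability at most $1/2$. ∎

## B Proof of Theorem 2

We first give the interpretation of leverage stated in Section 4.

**Lemma 3.** *Let $\Omega\subseteq\mathbb R^N$ be any set of full measure on which $\sigma$ is differentiable. Then*

$$
\kappa(B)=\sup\big\{\|\nabla\sigma(\ell)_H-\nabla\sigma(\ell')_H\|_1:\ \ell,\ell'\in\Omega,\ \ell_H=\ell'_H\big\}.
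$$

*The same holds for $\kappa_2$ with the Euclidean norm.*

***Proof of Lemma 3.*** Call the right side $k$. Take an inversion and write $\ell'-\ell=v+z$, with $v$ supported on $H$ and $z$ on $B$. The subgradient inequalities give

$$
a\tau\le[\sigma(\ell+v)-\sigma(\ell)]-[\sigma(\ell+z+v)-\sigma(\ell+z)] .
$$

Fix $v$ and $z$. By Fubini's theorem, for almost every $\ell$ the right side equals

$$
\int_0^1\langle\nabla\sigma(\ell+tv)-\nabla\sigma(\ell+z+tv),v\rangle\,dt\le k\tau .
$$

By continuity the bound holds for every $\ell$. Hence $\kappa(B)\le k$.

Conversely, take $\ell,\ell'\in\Omega$ with $\ell_H=\ell'_H$ and with gradients $p,p'$ such that $p_H\ne p'_H$. Choose $v$ supported on $H$ with $\|v\|_\infty=1$ and $\langle p-p',v\rangle=\|p_H-p'_H\|_1$. As $t\downarrow0$, maximizers for $\ell'+tv$ converge to the unique maximizer $p'$. After a common rescaling into $[0,1]^N$, the pairs $(\ell,\ell'+tv)$ give inversions with $a\to\|p_H-p'_H\|_1$. The Euclidean case is identical. ∎

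***Proof of Theorem 2.*** The screening rule is as follows. Choose a reported gradient $c$ and a set $T$ of $N-b$ workers to minimize the sum of squared distances from their reported gradients to $c$. Replace the gradients outside $T$ by $c$, and keep all reported losses.

Averaging this criterion over the choices of $c$ within $N-b$ honest workers shows that $\sum_j\|\tilde g_j-c\|^2\le2N\zeta^2$. The set $T$ contains at least $N/2$ honest workers. The triangle inequality over these workers gives $\|c-\nabla\bar f(w)\|\le(2+\sqrt2)\zeta$. Therefore $\sum_j\|g_j-c\|^2\le13N\zeta^2$.

The true and screened data differ for at most $2b$ workers. Pass from one to the other in two stages, changing a set $B$ of at most $b$ workers in each. For all three arrays, the sum of squared distances to $c$ is at most $R^2$, where $R=4\zeta\sqrt N$. In each stage, (A.1), the definition of $\kappa_2$ and the Cauchy–Schwarz inequality give

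$$
\mu r^2\le\kappa_2(B)Rr+2m_2(B)Rr .
$$

Thus $\mu\|\tilde u-u\|\le16\Lambda$, and the proof of Theorem 1(i) applies unchanged.

For the lower bound, use the construction of Appendix A with $\zeta\sqrt N$ in place of $\zeta$, and with every $h_j$ affine on all of $\mathbb R$. In Case 2, the slope vector has Euclidean norm $Lr/(2a)=\zeta\sqrt N/6$, so the mean-square assumption holds.

In Case 1, let $p$ attain $m_2(B)$. For $j\in B$, the second instance uses

$$
h_j(w)=\frac{\zeta\sqrt N}{6}\,\frac{p_j}{m_2(B)}\,(r-w).
$$

This slope vector has the same norm. All losses coincide at $w=r$, so $p$ is a maximizer there. It gives the subgradient $Lr/2-\zeta\sqrt N\,m_2(B)/6=0$. The rest of the argument is unchanged. ∎

## C Proof of Theorem 3

By Theorem 1 and (7), part (a) needs an upper bound on leverage. The other parts need an inversion with $a\gtrsim1$ and $a\tau\gtrsim m(B)$.

**Lemma 4.** *Let $S\subseteq H$ be nonempty, $a_0>0$ and $0<\tau\le1$. Suppose every $p\in\mathcal P$ with $p(B)\ge m(B)-\tau$ has $p(S)\le m(S)-a_0$. Then there is a $B$-inversion $(a,\tau)$ with $a\ge a_0$.*

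***Proof of Lemma 4.*** Take $\ell=0$, for which every element of $\mathcal P$ is a maximizer, and choose $p$ with $p(S)=m(S)$. Take $\ell'=\mathbf 1_B+\tau\mathbf 1_S$. Any maximizer $p'$ has $p'(B)\ge m(B)-\tau$. Hence $a=p(S)-p'(S)\ge a_0$. ∎

***Proof of Theorem 3.***

**(a)** Let $\ell$ and $\ell'$ each have distinct entries and agree on $H$. For $j\in H$, put $T_j=\{i\in H:\ell_i>\ell_j\}$. By (3) and submodularity, both weights of worker $j$ lie between $F(j\mid T_j\cup B)$ and $F(j\mid T_j)$. Both bounds telescope when summed over $H$, so

$$
\|p_H-p'_H\|_1\le F(H)-[1-F(B)]\le F(B)=m(B).
$$

Lemma 3 gives $\kappa(B)\le m(B)$. Therefore $\zeta m\le\Lambda\le2\zeta m$.

**(b)** Place $B$ in the first half, and let $S$ be the second half. Then $m(B)=2\beta$ and $m(S)=1$. If $p(B)\ge\beta$, then $p(S)\le1/2$. Apply Lemma 4 with $a_0=1/2$ and $\tau=\beta$.

**(c)** Since $m\ge\beta$, Eq. (7) settles the claim when $\beta$ is bounded below. We may therefore assume that $\beta$ is small in terms of $\varphi$ and $\rho$.

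By Jensen's inequality, $m$ is the largest number in $[0,1]$ with

$$
\beta\,\varphi(m/\beta)+(1-\beta)\,\varphi\Big(\frac{1-m}{1-\beta}\Big)\le\rho .
$$

As $\beta\to0$, superlinear growth of $\varphi$ forces $m\to0$. The constraint is then tight and its second term vanishes, so $\beta\varphi(m/\beta)\to\rho$. This gives the stated orders of $m$, and $m/\beta\to\infty$. For fixed $\eta\in(0,1)$ it also gives

$$
\beta\,\varphi\big((1-\eta)m/\beta\big)\to(1-\eta)^\theta\rho,
$$

where $\theta=1$ in the KL case.

Take $|B|=b$ and $S\subseteq H$ with $|S|=\lfloor N/2\rfloor$. Let $s=|S|/N\in[\frac13,\frac12]$. Fix $t\in(0,1)$ with $\varphi(1\pm t)\le\rho$. Giving each worker of $S$ weight $(1+t)/N$ and spreading the rest evenly shows that $m(S)\ge s(1+t)$. Choose $\eta$ so small that

$$
(1-\eta)^\theta\rho+\tfrac13\varphi(1+t/2)>\rho .
$$

Every $p\in\mathcal P$ satisfies $\beta\varphi(p(B)/\beta)+s\varphi(p(S)/s)\le\rho$, and $\varphi$ increases on $[1,\infty)$. For small $\beta$, the condition $p(B)\ge(1-\eta)m$ therefore forces $p(S)\le s(1+t/2)$. Apply Lemma 4 with $a_0=t/6$ and $\tau=\eta m$.

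**(d)** Let $n=\lfloor N/3\rfloor\ge3b$. Choose disjoint sets $U,V,W,B$ of sizes $n,n,n-b,b$. Put $\omega=(n+\delta b)/(n-b)\in(1,2]$, and define

$$
\omega_j=\delta\ \text{ on }B,\qquad\omega_j=\omega\ \text{ on }W,\qquad\omega_j=1\ \text{ elsewhere}.
$$

Let $Z=\sum_j\omega_j=N+2\delta b$. In (2), take $q_j=\tilde p_j=\omega_j/Z$ and $\Gamma=2n$. With $p_j=q_j(1+y_j)$, the constraints become

$$
|y_j|\le1,\qquad\sum\nolimits_j|y_j|\le2n,\qquad\sum\nolimits_j\omega_jy_j=0 .
$$

In particular, $\delta b/Z\le m(B)\le2\delta b/Z$.

For $\ell=\mathbf 1-\mathbf 1_V$, the point $y=\mathbf 1_U-\mathbf 1_V$ is feasible. It is optimal because it gives $V$ no weight.

Next let $\gamma=\delta/2$, $\nu=1-\gamma$ and $\tau=\gamma(1-1/\omega)$. Let $\ell'$ equal $0$ on $V\cup B$, $1-\tau$ on $W$, and $1$ elsewhere. The point $y'=\mathbf 1_W-\mathbf 1_{V\cup B}$ is feasible and uses the whole budget. The coefficient $\omega_j(\ell'_j-\nu)$ is at most $-\gamma$ on $V\cup B$, and it equals $\gamma$ everywhere else. Hence $y'$ maximizes the Lagrangian

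$$
\sum\nolimits_j\big[\omega_j(\ell'_j-\nu)y_j-\gamma|y_j|\big]
$$

over $[-1,1]^N$, and so it is optimal for $\ell'$.

Among the honest workers, only those in $W$ have a changed loss. Their loss falls by $\tau$, while their total weight rises by $q(W)$. This is an inversion with

$$
a=\frac{n+\delta b}{Z}\ge\frac18,\qquad a\tau=\frac{\delta(1+\delta)b}{2Z}\ge\frac{m(B)}4 .
$$

For $\delta=1$, the ratio between the largest and smallest radii is $\omega=1+O(b/N)$. ∎

## D Proof of Theorem 4

The key fact is that a set with small leverage contains one distribution that favors every member of a chain at once.

**Lemma 5.** *For any uncertainty set $\mathcal Q$ and any chain $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_k$, there is $p\in\mathcal Q$ with*

$$
p(S_i\setminus S_{i-1})\ge m_{\mathcal Q}(S_i)-m_{\mathcal Q}(S_{i-1})-\kappa_{\mathcal Q}(S_{i-1})\qquad(1\le i\le k).
$$

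***Proof of Lemma 5.*** For $t>0$, put $\ell^i=z+\sum_{j\ge i}t^j\mathbf 1_{S_j}$. Choose $z$ with $\|z\|\le t^{k+1}$ so that $\sigma_{\mathcal Q}$ is differentiable at all $k$ of these points, and let $p^i=\nabla\sigma_{\mathcal Q}(\ell^i)$.

As $t\to0$, we have $\ell^i/t^i\to\mathbf 1_{S_i}$, so $p^i(S_i)\to m_{\mathcal Q}(S_i)$. Also $p^i(S_{i-1})\le m_{\mathcal Q}(S_{i-1})$. The vectors $\ell^1$ and $\ell^i$ differ only on $S_{i-1}$, so Lemma 3 gives

$$
p^1(S_i\setminus S_{i-1})\ge p^i(S_i\setminus S_{i-1})-\kappa_{\mathcal Q}(S_{i-1}).
$$

Any limit point of $p^1$ has the required property. ∎

***Proof of Theorem 4.***

**(i)** The sequence $m_s$ is nondecreasing. Dropping a worker of smallest weight shows that $m_s/s$ is nonincreasing. Hence $m_t\le m_s(1+t/s)$ for all $t$ and all $s\ge1$. The right side is affine in $t$, so $m_s\le\hat m_s\le2m_s$.

The sequence $\hat m$ is concave and nondecreasing from $0$ to $1$. Thus $\mathcal P^\sharp$ is a base polytope containing $\mathcal P$. The two error bounds follow from Theorem 3(a), Theorem 1 and (7).

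**(ii)** By (8), the hypothesis gives

$$
m_{\mathcal Q}(S)+\kappa_{\mathcal Q}(S)\le A\,m_{|S|} \tag{D.1}
$$

for $|S|<N/2$. For larger proper subsets, the left side is at most $3$ and $m_{|S|}\ge1/2$, so (D.1) still holds. Also $m_{\mathcal Q}(S)\ge m_{|S|}$.

Fix $\ell\ge0$ and let $S(t)=\{j:\ell_j>t\}$. For $i\ge0$, define the interval

$$
I_i=\{t\ge0:\ 2^{-i-1}<m_{|S(t)|}\le2^{-i}\},
$$

and write $|I_i|$ for its length. The integral formula of Section 2.1 gives $\sigma_{\mathcal P^\sharp}(\ell)\le2\sum_i2^{-i}|I_i|$.

Let $J=\lceil\log_2(4A)\rceil$. Some residue class $\mathcal C$ modulo $J$ carries at least a fraction $1/J$ of this sum. For each $i\in\mathcal C$ with $I_i\ne\emptyset$, let $T_i$ be the smallest of the sets $S(t)$ with $t\in I_i$. These sets form a chain. The predecessor of $T_i$ is either empty or $T_{i'}$ with $i'\ge i+J$. Lemma 5 and (D.1) give one $p\in\mathcal Q$ such that, for all these $i$,

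$$
p(T_i)\ge2^{-i-1}-A2^{-i-J}\ge2^{-i-2}.
$$

Therefore

$$
\sigma_{\mathcal Q}(\ell)\ge\int_0^\infty p(S(t))\,dt\ge\sum_{i\in\mathcal C}2^{-i-2}|I_i|\ge\frac{\sigma_{\mathcal P^\sharp}(\ell)}{8J}.
$$

**(iii)** Here $\mathcal P$ consists of the probability vectors with $N\|p\|^2\le2$. For $\ell\ge0$,

$$
\|\ell\|/\sqrt N\le\sigma_{\mathcal P}(\ell)\le\sqrt{2/N}\,\|\ell\|. \tag{D.2}
$$

The upper bound is the Cauchy–Schwarz inequality. For the lower bound, let $x=\ell/(\sqrt N\|\ell\|)$ and note that $x+\frac1N(1-\sum_jx_j)\mathbf 1$ belongs to $\mathcal P$ and dominates $x$. In particular, $\sqrt{s/N}\le m_s\le\sqrt{2s/N}$.

Every $p\in\mathcal Q$ satisfies $\|p\|^2\le\sigma_{\mathcal Q}(p)\le K\sqrt{2/N}\|p\|$. Hence $N\|p\|^2\le2K^2$.

Let $R=\lceil8A^2\rceil\le9A^2$. Take a chain with $|S_i|=R^{i-1}$ for $1\le i\le k$, where $k=1+\lfloor\log_RN\rfloor$. Lemma 5 and (D.1) give $p\in\mathcal Q$ with

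$$
p(S_i\setminus S_{i-1})\ge\sqrt{|S_i|/N}\,\big(1-A\sqrt{2/R}\big)\ge\tfrac12\sqrt{|S_i|/N}.
$$

By the Cauchy–Schwarz inequality, each of these $k$ disjoint sets contributes at least $1/4$ to $N\|p\|^2$. Thus $\log_RN\le k\le8K^2$, which gives $A\ge\frac13N^{1/(16K^2)}$.

For the envelope, the proof of Theorem 3(a) gives $\Lambda\le2\zeta\hat m_b\le4\zeta m_b$. Concavity of the square root gives $\hat m_s\le\sqrt{2s/N}$. With $\ell_{(1)}\ge\dots\ge\ell_{(N)}\ge0$, we conclude that

$$
\sigma_{\mathcal P^\sharp}(\ell)\le\sqrt{\tfrac2N}\sum_{s=1}^N\ell_{(s)}\big(\sqrt s-\sqrt{s-1}\big)\le\sqrt{\tfrac2N}\,\|\ell\|\Big(\sum_{s=1}^N\frac1s\Big)^{1/2}\le\sqrt{2(1+\ln N)}\ \sigma_{\mathcal P}(\ell),
$$

where the last step uses (D.2). ∎

## E Explanation about the Assumptions

**The relation between $\zeta$ and $D$.** The difference $h=f_i-f_j$ is $2L$-smooth and satisfies $|h|\le D$. Compare its values at distance $t$ on either side of $w$ along $\nabla h(w)$. This gives $2t\|\nabla h(w)\|-2Lt^2\le2D$. With $t=\sqrt{D/L}$ we get $\|\nabla h(w)\|\le2\sqrt{LD}$. One may therefore always replace $\zeta$ by $\min\{\zeta,2\sqrt{LD}\}$. In particular, bounded smooth losses need no separate assumption on their gradients.

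**The covering condition.** Suppose two members of $\mathcal B$ cover all workers. We may take them to be disjoint. Let one report $\frac L2(w-R)^2$ and the other $\frac L2(w+R)^2$. Either function could be the true loss of every worker. Since $R$ is arbitrary, $\varepsilon^*=\infty$.

**A target defined from honest data.** For a fixed set of attackers, one may prefer to define (1) by replacing each attacker's loss with the mean of the honest losses. These completed losses satisfy Assumption 2 and are $L$-smooth, so Theorem 1(i) applies to this target.

The lower bound loses only a factor of two. The two instances in Appendix A have the same completion, and its objective is $\frac L4$-strongly convex with initial gap at most $\zeta^2/L$. Its minimizer is at distance at least $r/2$ from the minimizer of one of the two instances. A run in which $B$ honestly reports that instance cannot be distinguished from a run in which $B$ fabricates it. Hence $\varepsilon^*\asymp\Lambda$ for this target as well.
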